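# Dimension-Free Whitening by End-to-End Training of Coupling-based Normalizing Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupling-based normalizing flows are trained by gradient descent on all blocks at once, often with random rotations that stay frozen. Draxler, Schnörr and Köthe [1] showed that such flows can whiten their input when the blocks are fitted one after another in closed form. This leaves open what joint training does. We answer the question for the affine-linear couplings they study. If the eigenvalues of the data covariance lie in $[1/\kappa,\kappa]$, then $\kappa^{O(1)}$ blocks suffice *in every dimension*. With high probability, gradient descent from the identity converges linearly to exact whitening, follows an explicit learning curve, and ends close to the optimal transport whitening map. For gradient flow, a depth linear in the initial non-Standardness also suffices, simultaneously for all data. Finally, we show that two blocks with random rotations can represent an exact whitening of any covariance, which is optimal.

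## 1 Introduction

A normalizing flow models a distribution by an invertible map that sends the data to a standard normal. Coupling-based flows [2, 3, 4] build this map from blocks. Each block rotates its input and then transforms one half of the coordinates as a function of the other half.

Draxler, Schnörr and Köthe [1] split the maximum likelihood loss into two parts. The *non-Gaussianity* $\mathcal G$ is the divergence of the latent distribution from its closest Gaussian. The *non-Standardness* $\mathcal S$ is the divergence of that Gaussian from the standard normal. They proved that $\mathcal S$ decays geometrically in depth if each block is set to its own optimum given the earlier ones.

This shows that good weights exist. It does not show that training finds them, since the joint loss is non-convex. It also leaves out cooperation between blocks, as [1] points out.

The main obstacle to a guarantee for training is the dimension $D$. Flows have far fewer blocks than dimensions, while $\mathcal S$ is typically of order $D$. Arguments that bound the movement of the weights by the initial loss therefore require a depth that grows with $D$. We instead control the whole training trajectory in operator norm.

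Our contributions are the following:

- Two cooperating blocks can whiten every covariance exactly, and one cannot (Theorem 1).
- **Gradient descent converges to exact whitening at a depth and a rate that do not depend on the dimension** (Theorem 2). This is our main result.
- The same theorem gives the learning curve in closed form. It also shows that training approximately selects the whitening map of least transport cost.
- Gradient flow converges at depth $O(1+\mathcal S)$, with total weight of optimal order (Theorem 3).

As in [1], the couplings are affine-linear and the data need not be Gaussian. For Gaussian data, $\mathcal S$ is the entire Kullback-Leibler (KL) divergence.

## 2 Related work

Most theory for coupling flows concerns what they can represent [5, 6, 7]. With alternating halves in place of random rotations, 48 linear blocks represent every matrix of positive determinant [6]. Urschel [8] lowered this to six, which is optimal for matrices. For Gaussian distributions and random rotations, parameter counting gives a lower bound of two blocks [9]. Theorem 1 attains that bound.

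The closest work is [1]. Its block-wise contraction factor is close to $1/2$ for small $\mathcal S$. For large $\mathcal S$ the factor is $1-O(e^{-2\mathcal S})$, so the guaranteed depth is exponential in $\mathcal S$.

Gradient training has been analyzed for a single overparameterized autoregressive layer [10]. For deep linear networks there are exact solutions and global convergence results [11, 12, 13]. These use unconstrained layers, which can stay aligned with the data or balanced against each other. A coupling layer is confined to a random subspace of matrices, so neither property is available. For residual networks, convergence is known under a small initial loss [14]. Chizat [15] shows that depth averages out random initialization over a fixed number of training steps. We need such averaging for infinitely many steps and uniformly in $D$.

Several ingredients of our analysis are classical. The limiting dynamics is the relative gradient whitening rule of Cardoso and Laheld [16], and its end point is ZCA whitening [17]. The first estimate of Lemma 2 is a quantum expander bound in the spirit of [18, 19], proved by a dyadic decomposition as in [20]. Lemma 1 is a standard fact on multiplicative inverse eigenvalue problems [21]. Theorem 3 uses the Polyak-Łojasiewicz path length argument [22].

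## 3 Coupling-based normalizing flows

Let $D=2n\ge4$. We write $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

Following [1], block $l=1,\dots,L$ applies a rotation $Q_l$, a linear coupling with weights $T_l\in\mathbb R^{n\times n}$, and an ActNorm layer with log-scales $\sigma_l\in\mathbb R^D$:
$$
x\mapsto \operatorname{Diag}(e^{\sigma_l})\begin{pmatrix}I&0\\T_l&I\end{pmatrix}Q_l\,x .
$$

**Assumption 1.** The data has mean zero and a positive definite covariance $\Sigma$.

**Assumption 2.** The $Q_l$ are independent, Haar distributed on the orthogonal group, and not trained.

We omit the ActNorm shifts. For centered data, shifts initialized at zero have zero gradient and never move.

Put $R_l=Q_l\cdots Q_1$ and write the flow as $x\mapsto R_LWx$. Zero weights give $W=I$, and the fixed rotation $R_L$ does not affect the loss. Up to a constant, the negative log-likelihood equals $\mathcal S(W\Sigma W^\top)$, where
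$$
\mathcal S(\Sigma)=\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,I)\big)=\tfrac12(\operatorname{tr}\Sigma-D-\log\det\Sigma).
$$
Only the covariance enters. Our results therefore also cover full-batch training on a centered sample with invertible empirical covariance.

## 4 Cooperating blocks as whitening transformation

We first determine how many jointly chosen blocks are needed to reach $\mathcal S=0$.

**Theorem 1** (Proof in Appendix A.1). *Let $L=2$ and suppose that the upper right $n\times n$ block of $Q_2$ is invertible, which holds almost surely. Then for every positive definite $\Sigma$ there are weights with $W\Sigma W^\top=I$. For $L=1$ and any fixed $\Sigma$ that is not a multiple of $I$, almost surely there are no such weights.*

The proof also shows that a block with a fresh rotation almost surely maps a non-scalar covariance to a non-scalar one. So **for such data, block-wise fitting never reaches $\mathcal S=0$ at finite depth, while two cooperating blocks do.**

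The construction may use very large weights, and it says nothing about training. We address both points next.

## 5 Explicit convergence rate

**Assumption 3.** All weights start at zero and are updated simultaneously by gradient descent with a step parameter $h>0$:
$$
T_l\leftarrow T_l-\frac{h}{wL}\nabla_{T_l}\mathcal S,\qquad 
\sigma_l\leftarrow\sigma_l-\frac hL\nabla_{\sigma_l}\mathcal S,\qquad w=\frac{D}{4(D-1)} . \tag{1}
$$

Initializing couplings at the identity is common practice [4]. The number $w\approx1/4$ is the fraction of off-diagonal matrix entries that one coupling controls. We write $W_k$ for $W$ after $k$ steps and $\Sigma_k=W_k\Sigma W_k^\top$.

### 5.1 Dimension-free guarantee

Define the reference curve
$$
\bar\Sigma(t)=\big(I+e^{-2t}(\Sigma^{-1}-I)\big)^{-1}. \tag{2}
$$
Along it, the precision matrix moves on a straight line to the identity.

**Theorem 2** (Proof in Appendix A.2). *There is an absolute constant $C$ with the following property. Let Assumptions 1–3 hold, let $\kappa\ge2$, and let the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. Choose*
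$$
h\le\kappa^{-2C},\qquad L\ge h^{-10}.
$$
*Then, with probability at least $1-e^{-D\sqrt L}$, the following hold for all $k\ge0$.*

1. *(Linear convergence.) The loss never increases, and $\mathcal S(\Sigma_k)\le\kappa^Ce^{-3hk}\,\mathcal S(\Sigma)$.*
2. *(Learning curve.) $\|\Sigma_k-\bar\Sigma(hk)\|\le\kappa^Ch\,e^{-hk}$.*
3. *(Conditioning.) Every block satisfies $\|T_l\|,\ \|\sigma_l\|_\infty\le8\log(\kappa)/L$.*
4. *(Limit.) The weights converge, $W_\infty\Sigma W_\infty^\top=I$, and $\|W_\infty-\Sigma^{-1/2}\|\le\kappa^Ch$.*

Thus **$\kappa^{O(1)}$ blocks and $\kappa^{O(1)}\log(2/\varepsilon)$ steps reduce the non-Standardness by a factor $\varepsilon$, whatever the dimension.** The depth does not depend on $\varepsilon$ either.

Statement 3 has the best possible order. If $\Sigma$ has the eigenvalue $1/\kappa$, then the $L$ blocks together must stretch some direction by $\sqrt\kappa$.

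Statement 4 describes an implicit bias. The loss does not distinguish between the whitening maps $Q\Sigma^{-1/2}$ with $Q$ orthogonal. Among them, $\Sigma^{-1/2}$ moves the data least in mean square [17], and for Gaussian data it is the optimal transport map to $\mathcal N(0,I)$. Up to the fixed rotation $R_L$, training approximates this map without any transport penalty.

The proof rests on the following idea. On average over the rotations, the blocks act like unconstrained layers. The gradients, however, depend on the same rotations, so the law of large numbers does not apply to them directly. We show that the gradients are Lipschitz functions of the rotations in *Frobenius* norm, with a constant of order $L^{-1/2}$. Concentration of measure then makes them nearly diagonal in the eigenbasis of $\Sigma$, in *operator* norm. For diagonal matrices, averaging holds uniformly. This keeps the trajectory near (2), where the Lipschitz estimate is valid, and the argument closes by induction over the steps.

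### 5.2 Uniform guarantee

Theorem 2 fixes the data before the rotations are drawn, and its depth is polynomial in $\kappa$. Our second guarantee holds for all data at once and depends only on the initial non-Standardness. It concerns gradient flow, the limit $h\to0$ of (1) with time $t=hk$.

**Theorem 3** (Proof in Appendix A.3). *There is an absolute constant $C'$ such that, under Assumption 2 and with probability at least $1-e^{-DL/C'}$, the following holds for every positive definite $\Sigma$ with*
$$
L\ge C'\,\big(1+\mathcal S(\Sigma)\big).
$$
*Gradient flow from zero weights exists for all times and converges. For all $t\geq 0$,*
$$
\mathcal S(\Sigma_t)\le \mathcal S(\Sigma)\,e^{\mathcal S(\Sigma)-t/128},\qquad
\sum_{l=1}^L\big(\|T_l\|_F+\|\sigma_l\|_2\big)\le34\,\big(1+\mathcal S(\Sigma)\big).
$$

With the normalization $\operatorname{tr}\Sigma=D$ of [1], we have $\mathcal S(\Sigma)\le\frac D2\log\kappa$, so this depth is logarithmic in $\kappa$.

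The weight bound is optimal up to a constant for large $\mathcal S$. For $\Sigma=\operatorname{Diag}(e^{-2s},1,\dots,1)$ with $s>0$ we have $\mathcal S(\Sigma)\le s$. Whitening requires $\|W\|\ge e^s$, and hence total weight at least $s$.

## 6 Conclusion

Joint gradient training whitens the data in the architecture of [1]. It does so exactly, at finite depth, with well-conditioned blocks, and at a depth and step count independent of the dimension. Averaged over depth, the random rotations steer the flow toward the optimal transport whitening map.

Our results have three limitations. They concern affine-linear couplings, so they do not describe how nonlinear couplings trade $\mathcal S$ against $\mathcal G$. They use full gradients with the learning rate ratio in (1). The constants are also large, and we have not optimized them. It remains open whether a depth polylogarithmic in $\kappa$ suffices uniformly in $D$.

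## References

[1] F. Draxler, C. Schnörr, U. Köthe. Whitening convergence rate of coupling-based normalizing flows. NeurIPS, 2022.

[2] L. Dinh, D. Krueger, Y. Bengio. NICE: Non-linear independent components estimation. ICLR Workshop, 2015.

[3] L. Dinh, J. Sohl-Dickstein, S. Bengio. Density estimation using Real NVP. ICLR, 2017.

[4] D. Kingma, P. Dhariwal. Glow: Generative flow with invertible 1x1 convolutions. NeurIPS, 2018.

[5] T. Teshima et al. Coupling-based invertible neural networks are universal diffeomorphism approximators. NeurIPS, 2020.

[6] F. Koehler, V. Mehta, A. Risteski. Representational aspects of depth and conditioning in normalizing flows. ICML, 2021.

[7] F. Draxler, S. Wahl, C. Schnörr, U. Köthe. On the universality of volume-preserving and coupling-based normalizing flows. ICML, 2024.

[8] J. Urschel. Representing the special linear group with block unitriangular matrices. arXiv:2305.00485.

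[9] F. Draxler et al. On the convergence rate of Gaussianization with random rotations. ICML, 2023.

[10] K. Shah, A. Deshpande, N. Goyal. Learning and generalization in overparameterized normalizing flows. AISTATS, 2022.

[11] A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.

[12] P. Bartlett, D. Helmbold, P. Long. Gradient descent with identity initialization efficiently learns positive definite linear transformations by deep residual networks. ICML, 2018.

[13] B. Bah, H. Rauhut, U. Terstiege, M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. arXiv:1910.05505.

[14] R. Barboni, G. Peyré, F.-X. Vialard. Global convergence of ResNets: From finite to infinite width using linear parameterization. arXiv:2112.05531.

[15] L. Chizat. The hidden width of deep ResNets: Tight error bounds and phase diagram. arXiv:2509.10167.

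[16] J.-F. Cardoso, B. Laheld. Equivariant adaptive source separation. IEEE Trans. Signal Process., 1996.

[17] A. Kessy, A. Lewin, K. Strimmer. Optimal whitening and decorrelation. The American Statistician, 2018.

[18] M. Hastings. Random unitaries give quantum expanders. Phys. Rev. A, 2007.

[19] G. Pisier. Quantum expanders and geometry of operator spaces. J. Eur. Math. Soc., 2014.

[20] Y. Bilu, N. Linial. Lifts, discrepancy and nearly optimal spectral gap. Combinatorica, 2006.

[21] K. P. Hadeler. Multiplikative inverse Eigenwertprobleme. Linear Algebra Appl., 1969.

[22] B. Polyak. Gradient methods for the minimisation of functionals. USSR Comput. Math. Math. Phys., 1963.

[23] R. Horn, C. Johnson. *Matrix Analysis*, 2nd edition. Cambridge University Press, 2012.

[24] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[25] M. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. Fund. Math., 1934.

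# Appendix

## A Detailed proofs

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $P\in\mathbb R^{n\times n}$ be symmetric with eigenvalues in $[e^{-b},e^b]$, and let $y_1>\dots>y_n$ have gaps of at least $2b$. Then there is a positive diagonal $\Lambda$ such that $\Lambda P\Lambda$ has eigenvalues $e^{y_1},\dots,e^{y_n}$.*

*Proof.* Every $x$ in the cube $y+[-b,b]^n$ has non-increasing entries. Let $\varphi(x)$ list the log-eigenvalues of $\Lambda P\Lambda$ in non-increasing order, where $\Lambda=\operatorname{Diag}(e^{x/2})$. Since $e^{-b}\Lambda^2\preceq\Lambda P\Lambda\preceq e^b\Lambda^2$, we have $\|\varphi(x)-x\|_\infty\le b$. So the continuous map $x\mapsto y+x-\varphi(x)$ sends the cube to itself. A Brouwer fixed point satisfies $\varphi(x)=y$. ∎

**Proof of Theorem 1.** Only covariances matter, so we may take the data Gaussian. Split $Q_2$ into blocks $Q_{pp},Q_{pa},Q_{ap},Q_{aa}$. We have $Q_{pa}Q_{pa}^\top=I-Q_{pp}Q_{pp}^\top$ and $Q_{ap}^\top Q_{ap}=I-Q_{pp}^\top Q_{pp}$. Hence $Q_{ap}$ is invertible along with $Q_{pa}$.

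Let $(p,a)$ be the two halves of $Q_1x$, and put
$$
A=\operatorname{Cov}(p),\qquad P_1=Q_{pa}\operatorname{Cov}(a\mid p)\,Q_{pa}^\top,\qquad P_2=Q_{ap}A^{-1}Q_{ap}^\top .
$$
Lemma 1, with a common $b$ and $y_1<0$, gives positive diagonal $\Lambda_1,\Lambda_2$ such that $\Lambda_1P_1\Lambda_1$ and $\Lambda_2P_2\Lambda_2$ have the same spectrum, contained in $(0,1)$.

Let $F=A^{-1/2}Q_{ap}^\top\Lambda_2$, so that $F^\top F=\Lambda_2P_2\Lambda_2$. The matrices $I-\Lambda_1P_1\Lambda_1$ and $I-FF^\top$ are positive definite with equal spectra. Using their eigenvectors as singular vectors, we obtain $Z$ with
$$
ZZ^\top=I-\Lambda_1P_1\Lambda_1,\qquad Z^\top Z=I-FF^\top .
$$

Set $\sigma_1=0$ and $(p',a')=Q_2(p,a+T_1p)$. Then $p'=Bp+\xi$, where $\xi$ is independent of $p$ with covariance $P_1$. Since $Q_{pa}$ is invertible, a suitable $T_1$ produces any matrix $B$. Choose $B=\Lambda_1^{-1}ZA^{-1/2}$. Then $\operatorname{Cov}(\Lambda_1p')=I$, and
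$$
\operatorname{Cov}(p\mid p')=A^{1/2}(I-Z^\top Z)A^{1/2}=Q_{ap}^\top\Lambda_2^2Q_{ap}.
$$
From $p=Q_{pp}^\top p'+Q_{ap}^\top a'$ it follows that $\operatorname{Cov}(a'\mid p')=\Lambda_2^2$. The second coupling subtracts $\mathbb E[a'\mid p']$, and its ActNorm scales the halves by $\Lambda_1$ and $\Lambda_2^{-1}$. The output is white.

For a single block, the output covariance can be diagonal only if $(Q_1\Sigma Q_1^\top)_{12}=0$. For non-scalar $\Sigma$, this entry is a non-zero analytic function on each component of the orthogonal group, so it almost surely does not vanish. The same argument applies to $\det Q_{pa}$. ∎

### A.2 Proof of Theorem 2

#### A.2.1 Problem reformulation

The $R_l$ are independent and Haar distributed. By invariance we may assume that $\Sigma$ is diagonal. We write $\operatorname{diag}Z$ for the diagonal part of a matrix and $\operatorname{off}Z=Z-\operatorname{diag}Z$.

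Let $M=2L$ and encode the weights isometrically as
$$
X_{2l-1}=R_l^\top\begin{pmatrix}0&0\\T_l&0\end{pmatrix}R_l,\qquad X_{2l}=R_l^\top\operatorname{Diag}(\sigma_l)R_l .
$$
Each $X_j$ ranges over a linear space of mutually commuting matrices. Let $\Pi_j$ be the orthogonal projection onto that space. Define
$$
G_j=e^{X_j},\qquad U_j=G_M\cdots G_{j+1},\qquad E=W\Sigma W^\top-I,\qquad E_j=U_j^\top EU_j^{-\top}.
$$
Then $W=U_0$, $U_M=I$ and $E_M=E$.

We have $d\mathcal S=\langle E,dW\,W^{-1}\rangle$ and, by commutativity, $dG_j\,G_j^{-1}=dX_j$. So the gradient with respect to $X_j$ is $\Pi_jE_j$. Put $\Phi_j=\Pi_j/w$ for odd $j$ and $\Phi_j=\Pi_j$ for even $j$. Then (1) becomes
$$
X_j=Y_j/L,\qquad Y_j=\Phi_jV_j,\qquad V_j^{(k+1)}=V_j^{(k)}-hE_j^{(k)},\qquad V_j^{(0)}=0 . \tag{3}
$$

In the basis given by $R_l$, the maps $\Phi_{2l-1}$ and $\Phi_{2l}$ multiply matrices entrywise by a fixed mask. This has four consequences.

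- **(P1)** $\Phi_j$ is self-adjoint and positive semidefinite. With respect to both $\|\cdot\|$ and $\|\cdot\|_F$, its norm is at most $4$ for odd $j$ and at most $1$ for even $j$.
- **(P2)** $\mathbb E[\Phi_{2l-1}+\Phi_{2l}]=\mathrm{Id}$. Indeed, randomly permuting the rows of $R_l$ preserves its law and places each off-diagonal entry in the lower left block with probability $w$.
- **(P3)** Replacing $R_l$ by $R_l'$ changes $\Phi_jZ$, for $j\in\{2l-1,2l\}$, by at most $16\|Z\|\,\|R_l-R_l'\|_F$ in Frobenius norm. This follows by replacing the four occurrences of $R_l$ one at a time.
- **(P4)** Changing the sign of a row of $R_l$ leaves $\Phi_j$ unchanged.

By (P4), we may take $R=(R_1,\dots,R_L)$ Haar distributed on $SO(D)^L$. We equip this space with the distance $(\sum_l\|R_l-R_l'\|_F^2)^{1/2}$.

We use three standard results.

*Concentration* [24, Theorem 5.17]. For $D\ge4$, every $\ell$-Lipschitz real function $f$ on $SO(D)^L$ satisfies
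$$
\mathbb P\big(|f-\mathbb Ef|\ge u\big)\le2\exp\big(-Du^2/(48\ell^2)\big). \tag{4}
$$

*Nets.* The unit ball of an $N$-dimensional normed space has an $\epsilon$-net of size at most $(1+2/\epsilon)^N$. In particular, there is a set of at most $9^D$ vectors of length at most one such that $\|Z\|\le2\max_{x,y}x^\top Zy$ for all $Z$, with $x,y$ ranging over this set.

*Schur's inequality* [23]. The squared Frobenius norm is at least the sum of the squared moduli of the eigenvalues. Hence, for symmetric $Z$ and invertible $U$,
$$
\|U^\top ZU^{-\top}\|_F\ge\|Z\|_F . \tag{5}
$$

#### A.2.2 Averaging over rotations

Define the partial sums $\Psi_j=\frac1L\sum_{i\le j}(\Phi_i-\frac12\mathrm{Id})$.

**Lemma 2.** *There is an absolute $h_0\in(0,\frac12]$ such that for $h\le h_0$ and $L\ge h^{-10}$, the following event $\Omega_0$ has probability at least $1-\frac12e^{-D\sqrt L}$. For all $j\le M$, all matrices $Z$ and all diagonal $\Delta$,*
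$$
\|\Psi_jZ\|_F\le h\|Z\|_F,\qquad\|\Psi_j\Delta\|\le h\|\Delta\| .
$$

*Proof.* Consecutive $\Psi_j$ differ by at most $5/L$. It therefore suffices to prove both bounds with $h/2$ for even $j$, where $\mathbb E\Psi_j=0$ by (P2).

By (P3) and Cauchy-Schwarz, $\langle\Psi_jZ,Z'\rangle$ is Lipschitz in $R$ with constant $32L^{-1/2}\|Z\|\|Z'\|_F$. So (4) gives, with an absolute $c>0$,
$$
\mathbb P\big(|\langle\Psi_jZ,Z'\rangle|\ge u\big)\le2\exp\Big(-\frac{cDLu^2}{\|Z\|^2\|Z'\|_F^2}\Big). \tag{6}
$$

*Diagonal matrices.* By convexity it suffices to consider the $2^D$ diagonal sign matrices $\Delta$. Take $Z'=xy^\top$ with $x,y$ in the net. By (6), the failure probability is at most $2L\cdot162^De^{-cDLh^2/16}$.

*General matrices.* For powers of two $r\le D$, let
$$
\mathcal B_r=\{Z:\operatorname{rank}Z\le r,\ \|Z\|\le r^{-1/2}\}.
$$
These are the matrices $r^{-1/2}AB^\top$ with $A,B\in\mathbb R^{D\times r}$ of operator norm at most one. Taking $\frac1{16}$-nets for $A$ and $B$ gives a net of $\mathcal B_r$ of size at most $33^{2Dr}$ and accuracy $r^{-1/2}/8$.

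The approximation error has rank at most $2r$, so it lies in $\frac18(\mathcal B_r+\mathcal B_r)$. Consequently, the supremum of the absolute value of a bilinear form over $\mathcal B_r\times\mathcal B_{r'}$ is at most twice its maximum over the nets.

Let $r\ge r'$. By (6), outside an event of probability $2\cdot33^{4Dr}e^{-cDLru^2}$,
$$
|\langle\Psi_jZ,Z'\rangle|\le2u\quad\text{on }\mathcal B_r\times\mathcal B_{r'} .
$$
By (P1) we always have $\|\Psi_jZ\|\le6\|Z\|$, and $Z'$ has nuclear norm at most $\sqrt{r'}$. So the same quantity is also at most $6\sqrt{r'/r}$. Taking the geometric mean and using self-adjointness,
$$
|\langle\Psi_jZ,Z'\rangle|\le\sqrt{12u}\;2^{-|q-q'|/4}\quad\text{on }\mathcal B_{2^q}\times\mathcal B_{2^{q'}} .
$$

Now let $Z$ be arbitrary, with singular values $s_1\ge s_2\ge\cdots$. Split its singular value decomposition into the index ranges $[2^q,2^{q+1})$. The $q$-th piece lies in $z_q\mathcal B_{2^q}$, where $z_q=2^{q/2}s_{2^q}$ and $\sum_qz_q^2\le2\|Z\|_F^2$. Split $Z'$ likewise. Young's convolution inequality bounds $|\langle\Psi_jZ,Z'\rangle|$ by an absolute constant times $\sqrt u\,\|Z\|_F\|Z'\|_F$.

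Take $u$ to be a small absolute multiple of $h^2$, and take a union bound over $j,r,r'$. Since $Lh^4\ge\sqrt L/h$, the total failure probability is at most $\frac12e^{-D\sqrt L}$ for small $h_0$. ∎

#### A.2.3 A single gradient step

For the rest of Appendix A.2, $\mathcal O(x)$ denotes a number or matrix of absolute value or operator norm at most $\kappa^cx$. Likewise, $\mathcal O_F(x)$ refers to the Frobenius norm. The exponents $c$ are absolute: they do not depend on $D,L,h$, the step, or $C$. We fix $C$ last, so that $\kappa^ch$ is as small as needed. Note that $1/L\le h$.

Call a state *bounded* if $\max_j\|V_j\|\le2\log\kappa$. Then $\|Y_j\|\le8\log\kappa$, and products of consecutive $G_j$ and their inverses have norm at most $\kappa^{16}$. Moreover, $E=\mathcal O(1)$ and $G_j^{\pm1}=I\pm Y_j/L+\mathcal O(L^{-2})$.

Define the linear maps
$$
\mathcal K_jZ=U_j\,\Phi_j\big(U_j^\top ZU_j^{-\top}\big)\,U_j^{-1},\qquad\mathcal K=\frac1L\sum_j\mathcal K_j .
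$$
A superscript $+$ marks the next step. By commutativity, $G_j^+=e^{-h\Phi_jE_j/L}G_j$. Therefore
$$
W^+=(I+P)W,\qquad I+P=e^{-h\mathcal K_ME/L}\cdots e^{-h\mathcal K_1E/L}. \tag{7}
$$
Write $P=-h\mathcal KE+P_2$, where $P_2$ collects the terms of degree at least two in the $\mathcal K_jE$. Then
$$
E^+=E-h\big(\mathcal KE+(\mathcal KE)^\top\big)+F,\qquad F=P_2+P_2^\top+PE+EP^\top+P(I+E)P^\top. \tag{8}
$$

In a bounded state, the exponential series gives $P=\mathcal O(h\|E\|)$ and $P=\mathcal O_F(h\|E\|_F)$. The operator, Frobenius and nuclear norms of $P_2$ are $\mathcal O(h^2)$ times $\|E\|^2$, $\|E\|\|E\|_F$ and $\|E\|_F^2$, respectively.

**Lemma 3.** *On $\Omega_0$, every bounded state has the following properties.*

*(a) Let $\Delta$ be diagonal with $\|\Delta\|\le2\log\kappa$, and suppose $V_j=\Delta+\mathcal O(h)$ for all $j$. Then for $0\le j\le M$ and all diagonal $\Delta'$,*
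$$
U_j^{\pm1}=e^{\pm(1-j/M)\Delta}+\mathcal O(h),\qquad\frac1L\sum_{i=1}^MU_i(\Phi_i\Delta')U_i^{-1}=\Delta'+\mathcal O(h\|\Delta'\|).
$$

*(b) For symmetric $Z$, we have $\langle Z,\mathcal KZ\rangle\ge(1-\mathcal O(h))\|Z\|_F^2$ and*
$$
\big\|Z-h\big(\mathcal KZ+(\mathcal KZ)^\top\big)\big\|_F\le\big(1-2h+\mathcal O(h^2)\big)\|Z\|_F .
$$

*(c) The gradient step does not increase $\mathcal S$.*

*Proof.* (a) Suppose $B_i,B_i'$ are $\mathcal O(1)$ and change by $\mathcal O(1/L)$ from one index to the next. Summation by parts and Lemma 2 give, over any interval of indices,
$$
\frac1L\sum_iB_i\big(\Phi_i\Delta'-\tfrac12\Delta'\big)B_i'=\mathcal O(h\|\Delta'\|). \tag{9}
$$
With $\bar G=e^{\Delta/M}$ we have
$$
U_j-\bar G^{M-j}=\sum_{i>j}U_i(G_i-\bar G)\bar G^{i-j-1},\qquad G_i-\bar G=\tfrac1L\big(\Phi_i\Delta-\tfrac12\Delta\big)+\mathcal O(h/L).
$$
So (9) gives the claim for $U_j$, and hence for $U_j^{-1}$. The last claim follows from (9) and $U_i\Delta'U_i^{-1}=\Delta'+\mathcal O(h\|\Delta'\|)$.

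(b) The matrices $Z_j=U_j^\top ZU_j^{-\top}$ are $\mathcal O_F(\|Z\|_F)$, with increments $\mathcal O_F(\|Z\|_F/L)$. Summation by parts and Lemma 2 give
$$
\langle Z,\mathcal KZ\rangle=\frac1L\sum_j\langle Z_j,\Phi_jZ_j\rangle=\frac1M\sum_j\|Z_j\|_F^2+\mathcal O(h\|Z\|_F^2).
$$
Now apply (5). The second inequality follows by expanding the square.

(c) By (7), $\log\det(I+P)=-h\operatorname{tr}\mathcal KE$. The loss therefore changes by
$$
-h\langle E,\mathcal KE\rangle+\operatorname{tr}\big(P_2(I+E)\big)+\tfrac12\operatorname{tr}\big(P(I+E)P^\top\big)\le\big(-h+\mathcal O(h^2)\big)\|E\|_F^2\le0 .\qquad∎
$$

#### A.2.4 Nearly diagonal gradients follow the reference curve

Put $t_k=hk$, $\bar E(t)=\bar\Sigma(t)-I$ and $A(t)=\frac12\log(\bar\Sigma(t)\Sigma^{-1})$. From (2),
$$
\dot A=-\bar E,\qquad\|A(t)\|\le\tfrac12\log\kappa,\qquad\bar E,\ \dot{\bar E}=\mathcal O(e^{-2t}).
$$
Each eigenvalue of $\bar\Sigma$ moves monotonically to $1$ and stays between the solutions started at $1/\kappa$ and $\kappa$. For each of these two solutions, the distance to $1$ integrates to $\frac12\log\kappa$. Hence
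$$
h\sum_{k\ge0}\|\bar E(t_k)\|\le h\kappa+\log\kappa\le2\log\kappa . \tag{10}
$$

Define the decreasing events
$$
\Omega_k=\Omega_0\cap\Big\{\|\operatorname{off}E_j^{(\nu)}\|\le he^{-t_\nu}\ \text{ for all }1\le j\le M\text{ and }\nu<k\Big\}.
$$

**Lemma 4.** *On $\Omega_k$, for all $\nu\le k$ and all $j$,*
$$
E^{(\nu)}=\bar E(t_\nu)+\mathcal O(he^{-t_\nu}),\qquad V_j^{(\nu)}=A(t_\nu)+\mathcal O(h).
$$
*In particular, these states are bounded. Moreover, $U_j^{\pm1}=\bar U_j^{\pm1}+\mathcal O(h)$ with $\bar U_j=e^{(1-j/M)A(t_\nu)}$.*

*Proof.* Consider the weaker bounds
$$
\|E^{(\nu)}-\bar E(t_\nu)\|\le\sqrt h\,e^{-t_\nu},\qquad\|V_j^{(\nu)}-A(t_\nu)\|\le\sqrt h . \tag{11}
$$
At $\nu=0$ both differences vanish. Assume (11) for all $\nu\le\mu$, where $\mu<k$. We derive the stated bounds for all $\nu\le\mu+1$, with constants independent of $\mu$. For small $h$ they imply (11) at $\mu+1$, which completes the induction.

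Fix $\nu\le\mu$, and write $t=t_\nu$ and $\hat E=\operatorname{diag}E$. By (11), the state is bounded, $E=\mathcal O(e^{-t})$, and the eigenvalues of $I+E$ lie in $[1/(2\kappa),2\kappa]$. We have
$$
E_{j-1}=G_j^\top E_jG_j^{-\top}=E_j+\tfrac1L[Y_j^\top,E_j]+\mathcal O(e^{-t}/L^2).
$$
A commutator with a diagonal matrix has zero diagonal, so only $\operatorname{off}E_j$ contributes to $\operatorname{diag}[Y_j^\top,E_j]$. On $\Omega_k$, the diagonal of $E_j$ thus changes by $\mathcal O(he^{-t}/L)$ per index. Since $E_M=E$,
$$
E_j=\hat E+\mathcal O(he^{-t})\quad\text{for all }j. \tag{12}
$$

Summing (12) over the earlier steps gives $V_j=\operatorname{diag}V_M+\mathcal O(h)$. Lemma 3(a) therefore applies with $\Delta=\operatorname{diag}V_M$. Together with (12), it yields $\mathcal KE=\hat E+\mathcal O(he^{-t})$. So $P=-h\hat E+\mathcal O(h^2e^{-t})$, and
$$
E^+=E-2h\hat E(I+\hat E)+\mathcal O(h^2e^{-t}). \tag{13}
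$$

For a diagonal entry $\lambda$ of $I+E$, this implies
$$
\frac1{\lambda^+}-1=e^{-2h}\Big(\frac1\lambda-1\Big)+\mathcal O(h^2e^{-t}).
$$
The reference (2) solves this recursion without error, from the same initial value. Moreover,
$$
\sum_{\nu'<\nu}e^{-2h(\nu-1-\nu')}h^2e^{-t_{\nu'}}=\mathcal O(he^{-t_\nu}).
$$
This proves the claim for $\operatorname{diag}E^{(\nu)}$ for all $\nu\le\mu+1$.

The off-diagonal part is $\mathcal O(he^{-t_\nu})$ by the definition of $\Omega_k$ for $\nu\le\mu$, and by (13) for $\nu=\mu+1$. Finally, (3) and (12) give
$$
V_j^{(\nu)}=-h\sum_{\nu'<\nu}\bar E(t_{\nu'})+\mathcal O(h)=A(t_\nu)+\mathcal O(h).
$$
The claim on $U_j$ follows from Lemma 3(a). ∎

#### A.2.5 Dependence on the rotations

On tuples $Z=(Z_1,\dots,Z_M)$ we use the inner product $(Z,Z')=\frac1L\sum_j\langle Z_j,Z_j'\rangle$ and its norm $|Z|$. The operator $\Phi=(\Phi_j)_j$ acts componentwise.

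At a fixed point of the reference curve, define
$$
\tilde Z_i=\tfrac1L\bar U_iZ_i\bar U_i^{-1},\qquad\Xi_j=\sum_{i>j}\tilde Z_i,
$$
$$
(HZ)_j=\bar U_j^\top\Big(\Xi_0\bar\Sigma+\Xi_j^\top\bar\Sigma+\bar\Sigma(\Xi_0-\Xi_j)^\top\Big)\bar U_j^{-\top}.
$$
The operator $H$ will be the linearization of $Y\mapsto(E_j)_j$. Clearly $|HZ|=\mathcal O(|Z|)$, but this bound alone would lead to a depth exponential in $\kappa$. The next lemma shows that the negative curvature is much smaller.

**Lemma 5.** *For every tuple $Z$, we have $(Z,HZ)\ge-8\|\bar E\|\,|Z|^2$.*

*Proof.* Let $\chi_{ij}$ equal $1$ for $i>j$, $\frac12$ for $i=j$, and $0$ for $i<j$. Expanding the definition gives
$$
(Z,HZ)=\operatorname{tr}(\Xi_0\bar\Sigma\,\Xi_0^\top)+2\sum_{i,j}\chi_{ij}\operatorname{tr}(\bar\Sigma\tilde Z_i\tilde Z_j).
$$
Write $\bar\Sigma=\operatorname{Diag}(\lambda_\alpha)$ and $A=\operatorname{Diag}(a_\alpha)$. The right side splits over unordered pairs of coordinates. A diagonal position contributes $2\lambda_\alpha(\Xi_0)_{\alpha\alpha}^2\ge0$.

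For $\alpha\ne\beta$, order the pair so that $b=a_\alpha-a_\beta\ge0$. Put
$$
x_i=(\tilde Z_i)_{\alpha\beta}=\tfrac1Le^{(1-i/M)b}(Z_i)_{\alpha\beta},\qquad y_i=(\tilde Z_i)_{\beta\alpha}=\tfrac1Le^{-(1-i/M)b}(Z_i)_{\beta\alpha},
$$
and let $x=\sum_ix_i$, $y=\sum_iy_i$ and $s=\sum_{i,j}\chi_{ij}x_iy_j$. The pair contributes
$$
\lambda_\beta x^2+\lambda_\alpha y^2+2\lambda_\alpha s+2\lambda_\beta(xy-s)=\lambda_\beta(x+y)^2+(\lambda_\alpha-\lambda_\beta)(y^2+2s).
$$

The exponential factors in $y$ are at most one. Those in $s$ equal $e^{(j-i)b/M}$ with $i\ge j$, so they are also at most one. With $u=\frac1L\sum_i|(Z_i)_{\alpha\beta}|$ and $v=\frac1L\sum_i|(Z_i)_{\beta\alpha}|$, we get
$$
|y^2+2s|\le v^2+2uv\le\frac4L\sum_i\Big((Z_i)_{\alpha\beta}^2+(Z_i)_{\beta\alpha}^2\Big).
$$
Use $|\lambda_\alpha-\lambda_\beta|\le2\|\bar E\|$ and sum over all pairs. ∎

**Lemma 6.** *For every $j$, the map $R\mapsto E_j^{(k)}$ restricted to $\Omega_k$ is Lipschitz in Frobenius norm, with constant $\mathcal O(L^{-1/2}e^{-t_k})$. Moreover, on $\Omega_k$,*
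$$
\|E^{(k)}\|_F=\mathcal O\big(e^{-3t_k/2}\|E^{(0)}\|_F\big). \tag{14}
$$

*Proof.* Take $R,R'\in\Omega_k$ and put $d^2=\frac1L\sum_l\|R_l-R_l'\|_F^2$. Primes refer to the run with rotations $R'$, and $\delta$ denotes the difference between the runs. Lemma 4 applies to both runs up to step $k$.

*Linearization.* By (P3),
$$
|\delta Y-\Phi\,\delta V|=\mathcal O(d). \tag{15}
$$
We have the exact identities
$$
\delta U_j=\sum_{i>j}U_i\,\delta G_i\,(U_{i-1}')^{-1}U_j',\qquad\delta G_i=\frac1L\int_0^1e^{sX_i}\,\delta Y_i\,e^{(1-s)X_i'}\,ds .
$$
The exponentials in the integral are $I+\mathcal O(1/L)$. By Lemma 4, the other factors around $\delta Y_i$ are within $\mathcal O(h)$ of their reference values. Forming $\Xi_j$ from $Z=\delta Y$, we obtain
$$
\delta U_j=\Xi_j\bar U_j+\mathcal O_F(h|\delta Y|).
$$
Now expand the difference of $I+E_j=U_j^\top U_0\Sigma U_0^\top U_j^{-\top}$ factor by factor, using $\delta(U^{-1})=-U^{-1}\,\delta U\,U'^{-1}$. This gives
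$$
\delta E_j=(H\,\delta Y)_j+\mathcal O_F(h|\delta Y|). \tag{16}
$$

We split training at time $\tau=c_1\log\kappa$. The absolute constant $c_1$ is chosen in the late phase below.

*Early phase, $t<\tau$.* Let $y=\Phi^{1/2}\delta V$. By (3), (15) and (16),
$$
\big|y^+-\big(y-h\Phi^{1/2}H\Phi^{1/2}y\big)\big|=\mathcal O(h^2|y|+hd).
$$
Expanding the square and using Lemma 5 with $|\Phi^{1/2}y|\le2|y|$ yields
$$
|y^+|\le\big(1+32h\|\bar E(t)\|+\mathcal O(h^2)\big)|y|+\mathcal O(hd).
$$
Initially $y=0$. By (10), the product of the growth factors over this phase is at most $\kappa^{64}e^{\mathcal O(h(\tau+1))}=\mathcal O(1)$. So $|y|=\mathcal O(d)$.

Equations (15), (16) and (3) then show in turn that $|\delta Y|$, $\|\delta E_j\|_F$ and $|\delta V|$ are $\mathcal O(d)$. This holds up to and including the first step with $t\ge\tau$, or up to step $k$ if that comes earlier. Since $e^\tau=\mathcal O(1)$, the Lipschitz claim follows for these steps.

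*Late phase, $t\ge\tau$.* Both $E$ and $E'$ are $\mathcal O(e^{-t})$. Put $v=|\delta V|+d$. Since $\delta U_j=\mathcal O_F(v)$, the definitions and (P3) give
$$
\|\delta E_j\|_F=\mathcal O\big(\|\delta E\|_F+e^{-t}v\big),\qquad\frac1L\sum_j\|(\mathcal K_j-\mathcal K_j')E'\|_F=\mathcal O(e^{-t}v). \tag{17}
$$
Hence $\beta:=\frac1L\sum_j\|\mathcal K_jE-\mathcal K_j'E'\|_F$ is $\mathcal O(\|\delta E\|_F+e^{-t}v)$.

All partial products in (7) are $I+\mathcal O(he^{-t})$. Telescoping as above gives $\delta P=\mathcal O_F(h\beta)$ and $\delta P_2=\mathcal O_F(h^2e^{-t}\beta)$. The remainder in (8) therefore satisfies $\delta F=\mathcal O_F\big(he^{-t}(\beta+\|\delta E\|_F)\big)$. Applying Lemma 3(b) to $\delta E$,
$$
\|\delta E^+\|_F\le\big(1-2h+\mathcal O(h^2+he^{-t})\big)\|\delta E\|_F+\mathcal O(he^{-t}v). \tag{18}
$$
Similarly, $F=\mathcal O_F(he^{-t}\|E\|_F)$ gives
$$
\|E^+\|_F\le\big(1-2h+\mathcal O(h^2+he^{-t})\big)\|E\|_F . \tag{19}
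$$
The constants in (17)–(19) do not depend on $c_1$. For large $c_1$, both contraction factors are at most $1-3h/2$.

Put $x=e^t\|\delta E\|_F$. By (3), (17) and (18), there is $K=\mathcal O(1)$, with $K\ge1$ and independent of $c_1$, such that
$$
x^+\le(1-h/3)\,x+Khv,\qquad v^+\le v+Khe^{-t}(x+v).
$$
So $u=\max(x,3Kv)$ satisfies $u^+\le(1+6K^2he^{-t})\,u$. Enlarge $c_1$ so that $K^2e^{-\tau}\le1$. The product of these factors over the whole phase is then at most $e^{12}$. The early phase gave $u=\mathcal O(d)$ at the start, so this bound persists. By (17), $\|\delta E_j\|_F=\mathcal O(e^{-t}d)$, which is the Lipschitz claim.

*Proof of (14).* By Lemma 4, the eigenvalues of $I+E$ lie in $[1/(2\kappa),2\kappa]$. So $\mathcal S$ and $\|E\|_F^2$ agree up to factors $\mathcal O(1)$. Lemma 3(c) gives $\|E\|_F=\mathcal O(\|E^{(0)}\|_F)$ through the early phase. Afterwards (19) contracts by $1-3h/2$ per step, and $e^{3\tau/2}=\mathcal O(1)$. ∎

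#### A.2.6 Summary

It remains to show that the gradients stay nearly diagonal at all times.

**Proof of Theorem 2.** Let $J$ be a diagonal sign matrix, and write $JRJ=(JR_lJ)_l$. This map is a measure-preserving isometry of $SO(D)^L$. Conjugation by $J$ fixes $\Sigma$ and commutes with entrywise masks. Induction in (3) therefore gives
$$
E_j^{(k)}(JRJ)=J\,E_j^{(k)}(R)\,J .
$$
The norms in Lemma 2 are also unchanged, so every $\Omega_k$ is invariant.

Fix $j$ and $k$. By Kirszbraun's theorem [25], a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Let $f$ be such an extension of $E_j^{(k)}$ from $\Omega_k$, and set
$$
\bar f(R)=2^{-D}\sum_JJ\,f(JRJ)\,J .
$$
Then $\bar f$ agrees with $E_j^{(k)}$ on $\Omega_k$ and has the Lipschitz constant of Lemma 6. Its mean commutes with every $J$, so it is diagonal.

Thus $\operatorname{off}\bar f$ has mean zero and is $\mathcal O(L^{-1/2}e^{-t_k})$-Lipschitz in Frobenius norm. Apply (4) to $x^\top(\operatorname{off}\bar f)\,y$ for $x,y$ in the net, with $u=he^{-t_k}/2$, and sum over $j$. For large $C$,
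$$
\mathbb P(\Omega_k\setminus\Omega_{k+1})\le4L\cdot81^D\exp(-DLh^3). \tag{20}
$$

Only finitely many steps need this estimate. By (14), on $\Omega_k$,
$$
\|\operatorname{off}E_j^{(k)}\|\le\|E_j^{(k)}\|_F\le h^{-1}\sqrt D\,e^{-3t_k/2}.
$$
This is at most $he^{-t_k}$ once $t_k\ge\log(D/h^4)$. From then on, $\Omega_{k+1}=\Omega_k$.

Sum (20) over the at most $1+h^{-1}\log(D/h^4)$ earlier steps. Since $Lh^3\ge\sqrt L/h^2$, the sum is at most $\frac12e^{-D\sqrt L}$. With Lemma 2, the event $\bigcap_k\Omega_k$ has probability at least $1-e^{-D\sqrt L}$.

On this event, statement 1 follows from Lemma 3(c), (14), and the comparison of $\mathcal S$ with $\|E\|_F^2$. Statement 2 is Lemma 4. Statement 3 holds because all states are bounded.

For statement 4, the increments $hE_j^{(k)}=\mathcal O(he^{-t_k})$ are summable, so the weights converge, and $E^{(k)}\to0$. Lemma 4 gives $W_k=e^{A(t_k)}+\mathcal O(h)$, and $e^{A(t)}\to\Sigma^{-1/2}$. ∎

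### A.3 Proof of Theorem 3

We use the notation of Appendix A.2.1, but $\Sigma$ need not be diagonal. Write $\mathcal S_0=\mathcal S(\Sigma)$. Gradient flow reads $\dot X_j=-\Phi_jE_j/L$. Define $g\geq0$ by $g^2=\frac1L\sum_j\langle E_j,\Phi_jE_j\rangle$. By (P1) and Cauchy-Schwarz,
$$
\dot{\mathcal S}=-g^2,\qquad\sum_j\|\dot X_j\|_F\le3g . \tag{21}
$$

*Good windows.* Let $m=\lceil h_0^{-10}\rceil$, with $h_0$ from Lemma 2. Form $N=\lfloor L/m\rfloor$ disjoint windows of $m$ consecutive blocks. For $C'\geq m$ we have $Nm\ge L/2$.

Call a window *good* if the sum of its $\Phi_j$ is at least $\frac m2\mathrm{Id}$. By Lemma 2, applied with $m$ blocks, each window fails to be good with probability at most $e^{-D\sqrt m}$, independently. So at least half of the windows are good, except with probability
$$
2^Ne^{-D\sqrt mN/2}\le e^{-DL/(2m)}.
$$
This event does not involve $\Sigma$. We work on it from now on.

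*Lower bound on the gradient.* Call a window *light* if the sum of its $\|X_j\|$ is at most $1/40$. Let $Z$ be one of the $E_j$ in a light window. Since $E_{j-1}=G_j^\top E_jG_j^{-\top}$, all others in that window satisfy $\|E_j-Z\|_F\le(e^{1/20}-1)\|Z\|_F$.

If the window is also good, then the triangle inequality, (P1) and (5) give
$$
\Big(\sum_{j\in\text{window}}\langle E_j,\Phi_jE_j\rangle\Big)^{1/2}\ge\Big(\sqrt{m/2}-\sqrt{5m}\,(e^{1/20}-1)\Big)\|Z\|_F\ge\frac{\sqrt m}2\|E\|_F .
$$
Because of (5), this holds however ill-conditioned the later blocks are.

Suppose that
$$
\sum_j\|X_j\|_F\le N/160 . \tag{22}
$$
Then at most $N/4$ windows are not light, so at least $N/4$ are both good and light. Hence $g^2\ge\|E\|_F^2/32$.

If $\|E\|_F\le\frac12$, the inequality $z-\log(1+z)\le z^2$ for $|z|\le\frac12$ gives $\mathcal S\le\frac12\|E\|_F^2$. So $\|E\|_F^2\ge\frac14\min(\mathcal S,1)$ in all cases, and
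$$
g^2\ge\min(\mathcal S,1)/128 . \tag{23}
$$

*Path length.* As long as (22) holds, (21) and (23) imply
$$
\int_0^t\sum_j\|\dot X_j\|_F\,dt'\le3\sqrt{128}\int_0^{\mathcal S_0}\frac{ds}{\sqrt{\min(s,1)}}\le34\,(1+\mathcal S_0).
$$
With $C'=11000\,m$, the right side is strictly smaller than $N/160$. By continuity, (22) never fails. The trajectory is therefore bounded and has finite length, so it exists for all times and converges.

Finally, (23) and $\min(\mathcal S,1)\ge\mathcal S/(1+\mathcal S)$ give $\frac d{dt}(\mathcal S+\log\mathcal S)\le-1/128$ while $\mathcal S>0$. Integrating yields $\mathcal S(\Sigma_t)\le\mathcal S_0e^{\mathcal S_0-t/128}$. ∎
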